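# Sharp Communication Rates for Multiparty Agnostic Learning via Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labelled sample is split among $k\le\varepsilon^{-2}$ parties, who want a classifier whose error is within $\varepsilon$ of the best in a class $\mathcal H$. When the growth function of $\mathcal H$ is $O(n^d)$, the best known protocols communicate about $k(k\varepsilon^2)^{-d/(d+1)}$ examples. We lower the exponent to $\frac{d+1}{d+3}$ for every $k$, by letting a committee of good hypotheses abstain and then learning how to replace its abstentions. For every integer $d\ge2$, we show that the new exponent is optimal once $k\ge1/\varepsilon$. Among protocols that rely on sampling and summation, it is optimal for all $k$.

## 1. Introduction

Suppose that a labelled sample is scattered over $k$ parties, who wish to fit a classifier to all of it while communicating as little as possible. This is the *distributed learning* problem of Balcan et al. (2012) and Daumé et al. (2012). We study its agnostic version, where nothing is assumed about the labels or about the split. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $\mathrm{err}(f)$ be the fraction of the joint sample misclassified by $f$.

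> **The protocol of multiparty agnostic learning**
>
> 1. Party $j\in[k]$ holds a possibly empty sample $S_j$ from $\mathcal X\times\{0,1\}$. A coordinator holds no data. Everyone knows $\mathcal H$ and $\varepsilon$, and shares random coins.
> 2. The coordinator talks to one party at a time. A party may send bits and its own examples. The coordinator may send bits, points it has received, and members of $\mathcal H$. Each item costs one unit per recipient.
> 3. Everyone agrees on some $f:\mathcal X\to\{0,1\}$. With probability at least $2/3$, it must satisfy $\mathrm{err}(f)\le\min_{h\in\mathcal H}\mathrm{err}(h)+\varepsilon$.

We say that $\mathcal H$ has *growth exponent* $d$ if, for some $A\ge1$, it induces at most $\Pi(n)\le(An)^d$ labellings on any $n$ points. Classes of VC dimension $d$ and half-spaces in $\mathbb R^d$ are examples.

In the realizable case, boosting needs communication only logarithmic in $1/\varepsilon$. This remains true if error $O(\min_h\mathrm{err}(h))+\varepsilon$ is acceptable (Balcan et al., 2012; Chen et al., 2016), and Filmus et al. (2022) give efficient protocols when the best hypothesis makes few mistakes.

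The fully agnostic problem is less well understood. Subsampling costs $O(\varepsilon^{-2})$ examples. For two parties, Kane et al. (2019) proved a lower bound of $\widetilde\Omega(1/\varepsilon)$ and a deterministic upper bound of $\widetilde O(\varepsilon^{-2+2/(d+1)})$, and asked whether the latter is tight. Their protocol exchanges $\varepsilon$-approximations (Matoušek et al., 1993). For $k$ parties, the randomized $\varepsilon$-approximations of Huang and Yi (2014) give
$$\widetilde O\big(k\,(k\varepsilon^2)^{-\frac d{d+1}}\big).\tag{1}$$

These protocols estimate the error of every hypothesis. We show that learning is polynomially cheaper, using an idea from online prediction. Neu and Zhivotovskiy (2020) let a weighted vote $p\in[0,1]$ abstain with probability $2(p\wedge(1-p))$. Any advantage of abstaining over a fair coin then produces a negative term in the loss, which pays for the variance of exponential weights.

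Our learner must output a label, but it can replace abstentions by the predictions of a second classifier. We search for that classifier with a linear program over a short random sketch of the data. If the program finds a sufficient advantage, the combined classifier is already good enough. Otherwise, its dual solution reduces the variance of our error estimates.

Filling in abstentions by a second learner appears in Bousquet and Zhivotovskiy (2021), under a noise assumption. Gopalan et al. (2025) use a different variance reduction to beat sampling when two parties estimate a single expectation. Other borrowed tools are credited where they are used.

**Our contributions.** In Section 2 we give a protocol of cost
$$\widetilde O\big(k\,(k\varepsilon^2)^{-\frac{d+1}{d+3}}\big),$$
which improves the exponent in (1) for every $d>1$. Section 3 shows that this exponent is optimal for integer $d\ge2$ and $k=\varepsilon^{-c}$, whenever $\frac{d-1}{d+1}<c<2$. For fewer parties, we prove optimality only within a restricted family of protocols that contains ours (Section 4). Appendix A shows that proper protocols cannot beat (1) once $k\gtrsim\log(1/\varepsilon)$.

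**Notation.** We assume $\varepsilon\le1/2$ and $k\le\varepsilon^{-2}$. The joint sample $S$ has size $n$ and empirical distribution $P$. The *gain* of a scalar- or vector-valued $f$ is
$$G(f)=\mathbb E_{(x,y)\sim P}[(2y-1)f(x)].$$
Predicting $1$ with probability $f(x)$ has error $\mathrm{err}(f)=\mathrm{err}(0)-G(f)$. The norm $\|\cdot\|$ is Euclidean. The symbols $\widetilde O,\widetilde\Omega$ hide constants and powers of $\log(n/\varepsilon)$ that depend only on $A$ and $d$.

## 2. Algorithm and main result

Take a committee $h_0,\dots,h_T\in\mathcal H$. Let $p$ be its average, let $w=p\wedge(1-p)$, and let $R=\{w>0\}$ be its region of disagreement. The rule of Neu and Zhivotovskiy abstains with probability $2w(x)$ and otherwise follows the majority.

Replace each abstention by a random label with mean $(1+g(x))/2$, where $|g|\le1$. The result predicts $1$ with probability $p+wg$, so its error is
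$$\mathrm{err}(p)-G(wg)=\mathrm{err}(p)-(1-2c)\,\mathbb E_P[w],$$
where $c$ is the error rate of the replacements. This is their loss identity, except that the abstention cost $c$ is now ours to optimize. Since $w\ge1/(T+1)$ on $R$, every $u:\mathcal X\to[-1,1]$ vanishing outside $R$ gives a valid randomized classifier
$$f=p+\frac{u}{T+1},\qquad G(f)=G(p)+\frac{G(u)}{T+1}.\tag{2}$$

The protocol uses two subroutines. The first (Lemma 3) builds public features $\varphi:\mathcal X\to\{-1,0,1\}^D$ with $\|\varphi\|\le\rho$, and approximates each $h$ by a linear function $\tilde h=\langle\alpha_h,\varphi\rangle$. The second (Lemma 4) selects the committee. Given both, define
$$\theta=G(\mathbb 1_R\,\varphi)\in\mathbb R^D,\qquad \Delta_h=\mathbb 1_R\,(h-\tilde h)+\mathbb 1_{R^c}(h-h_0).$$
Then
$$G(h)-G(\mathbb 1_{R^c}h_0)=\langle\alpha_h,\theta\rangle+G(\Delta_h).\tag{3}$$
We estimate the first term on the right by sketching and the second by sampling. Once it knows the sizes $|S_j|$, the coordinator can draw an example from $P$ at cost $\widetilde O(1)$.

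For large constants $C_0=C_0(A,d)$ and $C_1$, set
$$\mu=(k\varepsilon^2)^{\frac2{d+3}},\qquad L=\lceil C_0\log(1/\varepsilon)\rceil,\qquad T=\lceil L/\mu\rceil,$$
$$t=\lceil C_1LT\rho\rceil,\qquad m=48tL,\qquad s=\lceil C_1L\mu/\varepsilon^2\rceil.$$
Note that $\varepsilon\le\mu\le1$ when $d\ge1$.

> **Algorithm 1: Multiparty learning via abstention.**
>
> **Initialization:** build $\varphi$. The coordinator draws $\lceil4L/\varepsilon\rceil$ points, and lets $V$ contain one hypothesis for each labelling that $\mathcal H$ induces on them. Set $\gamma=1$.
>
> **While $\gamma>\varepsilon/2$, repeat**
>
> 1. Select a committee $h_0,\dots,h_T\in V$ and send it to all parties.
> 2. Draw fresh public matrices $Z,Z'\in\{\pm1\}^{m\times D}$ with independent uniform entries. Compute $Z\theta$ and $Z'\theta$ by summing the parties' contributions.
> 3. Solve the linear program
> $$\Gamma=\max\{\langle\xi,Z\theta\rangle:\ |\langle\xi,Z\varphi(x)\rangle|\le1\text{ for all }x\in\mathcal X\}.$$
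> If $\Gamma\ge(T+1)\gamma$, put $u=\mathbb 1_R\langle\xi,Z\varphi\rangle$ in (2), round $f$ to a binary classifier, and stop.
> 4. Otherwise, find $v\in(T+1)\gamma\cdot\mathrm{conv}(\pm\varphi(\mathcal X))$ with $Zv=Z\theta$, without using $Z'$. Draw $s$ fresh examples $(x_i,y_i)$, and for $h\in V$ set
> $$\widehat G(h)=\langle\alpha_h,v\rangle+\frac1m\langle Z'\alpha_h,Z'(\theta-v)\rangle+\frac1s\sum_{i=1}^s(2y_i-1)\Delta_h(x_i).$$
> 5. Keep in $V$ only those $h$ with $\widehat G(h)\ge\max_V\widehat G-\gamma/4$, and halve $\gamma$.
>
> **Output** any member of $V$.

**Theorem 1.** *Suppose that $\mathcal H$ has growth exponent $d\ge1$. Then Algorithm 1 solves the $k$-party agnostic learning problem at cost*
$$\widetilde O\big(k\,(k\varepsilon^2)^{-\frac{d+1}{d+3}}\big).$$

If messages are broadcast, every party can simulate the coordinator, so no hypotheses need to be sent. This covers the two-party model of Kane et al. with shared coins added. For fixed $k$, forwarding every message to everyone costs only a constant factor, which gives the following.

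**Corollary 2.** *Any fixed number of parties can agnostically learn a class of VC dimension $d$ by exchanging $\widetilde O(\varepsilon^{-2+4/(d+3)})$ bits and examples.*

We now prove the theorem. Below, "with high probability" means with probability at least $1-e^{-L/4}$. The sets $V$ and $\varphi(\mathcal X)$ have size $(L/\varepsilon)^{O(1)}$, with an exponent independent of $C_0$. Taking $C_0$ large, we may therefore assume that $|V|$, $2|\varphi(\mathcal X)|$ and $1/\varepsilon$ are at most $e^{L/8}$.

We use the net theorem of Blumer et al. (1989). For $n'\ge8/\nu$ independent points, the probability that some two hypotheses agree on all of them but disagree on mass more than $\nu$ is at most $2\Pi(2n')^2\,2^{-\nu n'/2}$. For $\varepsilon/4\le\nu\le1$, this gives:

**(N)** *With high probability, any two hypotheses that agree on $\lceil L/\nu\rceil$ independent points disagree on mass at most $\nu$.*

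The two subroutines have the following guarantees, proved in Appendix B.

**Lemma 3.** *At cost $\widetilde O(k/\mu)$, everyone can agree on a map $\varphi:\mathcal X\to\{-1,0,1\}^D$ and vectors $(\alpha_h)_{h\in\mathcal H}$ with*
$$\|\varphi(x)\|\le\rho=\widetilde O(\mu^{-(d-1)/2}),\qquad\|\alpha_h\|\le L,\qquad D,\ |\varphi(\mathcal X)|\le(L/\varepsilon)^{O(1)}.$$
*Each $\tilde h=\langle\alpha_h,\varphi\rangle$ is binary. With high probability, $P(\tilde h\ne h)\le3\mu$ for all $h\in\mathcal H$.*

**Lemma 4.** *From $T$ independent unlabelled points, the coordinator can select $h_0,\dots,h_T\in V$ such that, with high probability, $P(\{h\ne h_0\}\setminus R)\le13\mu$ for all $h\in V$.*

The main step is the next lemma. It shows that the sketch estimates are accurate whenever the search for good replacements fails.

**Lemma 5.** *If $\Gamma<(T+1)\gamma$, then the vector $v$ in Step 4 exists. With high probability, either $\Gamma\ge(T+1)\gamma$, or every $h\in V$ satisfies*
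$$\Big|\langle\alpha_h,v\rangle+\frac1m\langle Z'\alpha_h,Z'(\theta-v)\rangle-\langle\alpha_h,\theta\rangle\Big|\le\frac\gamma{16}.$$

**Proof.** Write $\Lambda=(T+1)\gamma$, $\Phi=\varphi(\mathcal X)$ and $K=\mathrm{conv}(\pm\Phi)$. Since $\Phi$ is finite and $\theta\in K$, the program attains a finite maximum.

Suppose that $Z\theta\notin\Lambda ZK$. Separation gives $\xi$ with
$$\langle\xi,Z\theta\rangle>\Lambda\max_x|\langle\xi,Z\varphi(x)\rangle|.$$
The maximum on the right is nonzero because $\theta\in K$. Rescaling $\xi$ shows that $\Gamma>\Lambda$, which proves the first claim.

We next bound $\|\theta-v\|$. This is a variant of the low $M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986), which we prove by Maurey's empirical method (Pisier, 1981). Let $\mathcal N$ be the set of averages of $t$ elements of $\pm\Lambda\Phi$, so that $|\mathcal N|\le e^{tL}$. Any fixed vector $z$ satisfies
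$$\tfrac12\|z\|^2\le\tfrac1m\|Zz\|^2\le\tfrac32\|z\|^2\tag{4}$$
except with probability $2e^{-m/24}$ (Achlioptas, 2003). As $\theta$ is independent of $Z$, inequality (4) holds on all of $(\theta-\mathcal N)\cup\Phi$ except with probability $4e^{-L}$. Assume that it does.

The vector $v$ is the mean of a distribution on $\pm\Lambda\Phi$. Averaging $t$ independent draws from this distribution shows that some $v'\in\mathcal N$ has
$$\|v-v'\|^2+\tfrac1m\|Z(v-v')\|^2\le\frac{5\Lambda^2\rho^2}{2t}.$$
Apply (4) to $\theta-v'$ and use $Z\theta=Zv$. By Cauchy–Schwarz,
$$\|\theta-v\|\le\sqrt{2/m}\,\|Z(v-v')\|+\|v-v'\|\le\frac{3\Lambda\rho}{\sqrt t}.$$

Finally, condition on $Z$ and $v$. The quantity $\frac1m\langle Z'\alpha_h,Z'(\theta-v)\rangle$ is the usual random-sign estimate of $\langle\alpha_h,\theta-v\rangle$. It averages $m$ independent unbiased terms, each a product of two sub-Gaussian variables and hence of subexponential norm $O(\|\alpha_h\|\|\theta-v\|)$. By Bernstein's inequality, except with probability $2e^{-L}$, its error is
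$$O\Big(\|\alpha_h\|\,\|\theta-v\|\sqrt{L/m}\Big)=O\Big(\frac{L\Lambda\rho}{t}\Big)=O(\gamma/C_1).$$
Take $C_1$ large and use a union bound over $V$. ∎

**Proof of Theorem 1.** We invoke $O(\log(1/\varepsilon))$ high-probability events, so for large $C_0$ they all hold with probability at least $2/3$. Let $h^*$ maximize $G$ over the initial $V$. By (N), $G(h^*)\ge\max_{\mathcal H}G-\varepsilon/4$. We claim that every iteration starts with
$$h^*\in V,\qquad G(h)\ge G(h^*)-\gamma\quad\text{for all }h\in V.\tag{5}$$
This is clear for $\gamma=1$.

Suppose that the algorithm stops in Step 3. Then $G(u)=\Gamma$, so (2) and (5) give $G(f)\ge G(h^*)$. The coordinator sends $Z\theta$ to the parties, who recover $f$ by solving the program with a fixed tie-breaking rule.

To round $f$, let $Q\in[4/\varepsilon,8/\varepsilon)$ be a power of two. The average of the classifiers $\mathbb 1\{f\ge i/Q\}$, $i\in[Q]$, is uniformly within $\varepsilon/4$ of $f$. Repeatedly split the index set in half and keep the half with larger total gain. At cost $\widetilde O(k)$, this finds a binary classifier of gain at least $G(f)-\varepsilon/4\ge\max_{\mathcal H}G-\varepsilon/2$.

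Suppose instead that the algorithm reaches Step 4. Lemmas 3 and 4 give $|\Delta_h|\le1$ and $P(\Delta_h\ne0)\le16\mu$ for $h\in V$. By Bernstein's inequality and $\mu\ge\varepsilon$, with high probability all the sample averages are within
$$O\big(\sqrt{\mu L/s}+L/s\big)\le\varepsilon/32\le\gamma/16$$
of $G(\Delta_h)$. Together with Lemma 5, this shows that $\widehat G(h)$ estimates the left side of (3) within $\gamma/8$.

The term $G(\mathbb 1_{R^c}h_0)$ does not depend on $h$. Hence $h^*$ survives Step 5, and every survivor has gain at least $G(h^*)-\gamma/2$. This proves (5). If the loop ends, the output has gain at least $\max_{\mathcal H}G-3\varepsilon/4$.

It remains to count communication. A party's contribution to $nZ\theta$ or $nZ'\theta$ consists of $m$ integers of magnitude at most $nD$, and $m=\widetilde O(\mu^{-(d+1)/2})$. The total cost is
$$\widetilde O\Big(\frac1\varepsilon+\frac k\mu+km+s\Big)=\widetilde O\Big(k\mu^{-\frac{d+1}2}+\frac\mu{\varepsilon^2}\Big).$$
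Both terms equal $k(k\varepsilon^2)^{-(d+1)/(d+3)}$. ∎

## 3. Lower bound

We now show that the exponent in Theorem 1 cannot be lowered.

**Theorem 6.** *Fix an integer $d\ge2$ and an even $r\ge2$. There is a class $\mathcal H_{d,r}$ of growth exponent $d$ with the following property. For all sufficiently small $\varepsilon$ and all*
$$\varepsilon^{-\frac{d-1+2/r}{d+1}}\le k\le\varepsilon^{-2},$$
*every learning protocol has cost*
$$\widetilde\Omega\Big(k\,(k\varepsilon^2)^{-\frac{d+1-2/r}{d+3-2/r}}\Big)$$
*on samples of size polynomial in $1/\varepsilon$. This holds even if the coordinator's messages are free. The class $\mathcal H_{d,2}$ has VC dimension at most $d$.*

Letting $r$ grow recovers the exponent $\frac{d+1}{d+3}$. The range of $k$ always contains $[1/\varepsilon,1/\varepsilon^2]$.

To construct the class, let $q$ be a power of two. Let $\mathcal X_q$ consist of the polynomials over $\mathbb F_q$ in $d-1$ variables with total degree less than $r$. For $(\omega,\zeta)\in\mathbb F_q^{d-1}\times\mathbb F_q$, put
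$$h_{\omega,\zeta}(x)=\mathbb 1\{x(\omega)=\zeta\}.$$
The class $\mathcal H_{d,r}$ contains these functions for all $q$, extended by zero to the disjoint union of the $\mathcal X_q$.

Choose one $\zeta$ from each pair $\{\zeta,\zeta+1\}$. For each of the resulting $N=q^d/2$ indices $i=(\omega,\zeta)$, set $h_i=h_{\omega,\zeta}$ and $\chi_i=h_{\omega,\zeta}-h_{\omega,\zeta+1}$. Write $\mathbb E_x$ for the uniform average over $\mathcal X_q$.

**Lemma 7.** *The class $\mathcal H_{d,r}$ has growth exponent $d$, and has VC dimension at most $d$ if $r=2$. At each $x\in\mathcal X_q$, exactly $q^{d-1}$ of the $\chi_i$ are nonzero. Moreover, $\mathbb E_xh_i=1/q$ and $\mathbb E_x[\chi_{i'}h_i]=\mathbb 1\{i=i'\}/q$, and every $z\in\mathbb R^N$ satisfies*
$$\mathbb E_x\Big|\sum_iz_i\chi_i\Big|^r\le C_r\bigg[\Big(\frac{\|z\|^2}q\Big)^{r/2}+\frac{\|z\|_r^r}q\bigg].$$

The inputs come from the hide-and-seek problem of Shamir (2014). Party $j$ holds independent signs $\sigma_{j,1},\dots,\sigma_{j,N}$, independently of the other parties. Under $\mathbb P_0$, all signs are unbiased. Under $\mathbb P_i$, the signs in position $i$ have mean $\beta\le1/2$. Let $\bar\sigma=\frac1k\sum_j\sigma_j\in\mathbb R^N$.

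The first inequality below is a simple case of distributed data processing (Braverman et al., 2016). The second is what we need against improper learners.

**Lemma 8.** *Let $\tau$ be the transcript of a deterministic protocol in which the parties send at most $B$ bits, and let $z=\mathbb E_0[\bar\sigma\mid\tau]$. Then*
$$\frac1N\sum_{i=1}^N\mathrm{KL}(\mathbb P_0^\tau\,\|\,\mathbb P_i^\tau)\le\frac{2\beta^2B}N,\qquad\mathbb E_0\|z\|^2\le\frac{2B}{k^2}.\tag{6}$$

The proof of Theorem 6 encodes party $j$'s signs in labels with bias $a\sum_i\sigma_{j,i}\chi_i-b$. Under $\mathbb P_i$, the hypothesis $h_i$ has positive gain, so the output must have positive gain as well. By the first inequality in (6), a short protocol must then also achieve this under $\mathbb P_0$.

Under $\mathbb P_0$, gain can come only from combining many weak hypotheses, as in Step 3 of our algorithm. The second inequality in (6) and Lemma 7 show that too little is learned for this to overcome the drift $-b$. The details are in Appendix B.

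## 4. Extensions

We give two extensions in which the data are described by distributions.

### 4.1 Population risk

In the model of Balcan et al. (2012), party $j$ can sample from a distribution $P_j$, and error is measured under $\frac1k\sum_jP_j$. We adopt the usual measurability conventions.

**Corollary 9.** *Theorems 1 and 6 hold in this model, with logarithmic factors in $1/\varepsilon$ only.*

**Proof.** For the upper bound, each party draws $\lceil\varepsilon^{-5}\rceil$ examples, and we run Algorithm 1. Given the public coins, its output is determined by $\widetilde O(m)$ sample points, $\widetilde O(m)$ bits and at most $T+1\le m$ members of $\mathcal H$.

For fixed point indices and bits, the possible outputs have growth function at most $\Pi^{T+1}$. Apply the VC inequality to the remaining independent examples, and take a union bound over the indices and bits. Empirical and population errors then differ by $\widetilde O(\sqrt{m/n})=o(\varepsilon)$, with probability $1-o(1)$. The same holds uniformly over $\mathcal H$, and rescaling $\varepsilon$ finishes the argument.

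For the lower bound, let $P_j$ be the empirical distribution of $S_j$ in the proof of Theorem 6, where all nonempty samples have equal size. That proof uses fewer than $k$ parties only when $k\varepsilon^2\ge1/\mathrm{polylog}(1/\varepsilon)$. In that case, use an instance with $k'=k/\mathrm{polylog}(1/\varepsilon)$ parties and accuracy $\varepsilon'=\varepsilon k/k'$, replicating each $P_j$ as follows: its signs are drawn afresh for every party, so that all $k$ parties remain active. We do not need this boundary case, and claim the lower bound in this model only for $k\le\varepsilon^{-2}/\log^{C}(1/\varepsilon)$, with $C=C(d,r)$ as in that proof. ∎

### 4.2 Aggregation protocols

An *aggregation protocol* is given the marginal of $P$ on $\mathcal X$ for free. It learns about the labels only through two operations:

- drawing an example from $P$, at cost $1$;
- obtaining the exact value of $\mathbb E_P\psi(x,y)$ for an adaptively chosen $\psi$, at cost $k$.

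The second operation models a sum over all parties. Here $P$ may be any finitely supported distribution. Algorithm 1 is an aggregation protocol, and its analysis applies unchanged. For this family, the restriction on $k$ disappears.

**Theorem 10.** *The lower bound of Theorem 6 holds for aggregation protocols for all $1\le k\le\varepsilon^{-2}$.*

The proof is in Appendix B.

## 5. Concluding remarks and directions of future research

With sufficiently many parties, the worst-case communication exponent of agnostic learning over classes of growth exponent $d$ is $\frac{d+1}{d+3}$. The two bounds reflect the same mechanism: when noise makes a good hypothesis hard to locate, that noise can be used to predict on the abstention region.

Three limitations remain. First, for few parties, our lower bound covers only aggregation protocols, and nonlinear local processing may do better. Second, if VC dimension replaces the growth exponent, our results place the exponent between $\frac d{d+2}$ and $\frac{d+1}{d+3}$ without identifying it. Third, we have not optimized the dependence on $d$, which passes through the dual VC dimension, or the running time.

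## References

- D. Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster. *ICML*, 2014.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 1983.
- M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
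- S.-T. Chen, M.-F. Balcan, D. H. Chau. Communication efficient distributed agnostic boosting. *AISTATS*, 2016.
- H. Daumé III, J. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. *ALT*, 2012.
- Y. Filmus, I. Mehalel, S. Moran. A resilient distributed boosting algorithm. *ICML*, 2022.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.
- Z. Huang, K. Yi. The communication complexity of distributed ε-approximations. *FOCS*, 2014.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.
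- G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. *COLT*, 2020.
- A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- L. Rónyai, L. Babai, M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *JAMS*, 2001.
- H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

## Appendix A. Why must the output leave the class?

Step 3 of Algorithm 1 can return a classifier outside $\mathcal H$. Without this freedom, (1) cannot be improved.

**Proposition 11.** *Let $d\ge2$, let $\varepsilon$ be small, and let $C\log(1/\varepsilon)\le k\le\varepsilon^{-2}$ for a large $C=C(d)$. Any protocol for $\mathcal H_{d,2}$ whose output lies in $\mathcal H_{d,2}$ has cost $\widetilde\Omega\big(k(k\varepsilon^2)^{-d/(d+1)}\big)$.*

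**Proof.** Follow the proof of Theorem 6 below with two changes. Choose $\beta$ with $\lambda/4<k\beta^2\le\lambda$, so that $\beta\le1/2$ when $k\ge4\lambda$. Let $q$ be the largest power of two with $q^{d+1}\le1/(256k\varepsilon^2)$. We still have $b/q\ge\varepsilon$, and (8) holds as before.

Every hypothesis has $G^\circ(h)\le\max\{0,(a\|\bar\sigma\|_\infty-b)/q\}$. Thus $\mathcal E$ implies $\|\bar\sigma\|_\infty\ge\beta/2$, and
$$\mathbb P_0(\mathcal E)\le2Ne^{-k\beta^2/8}\le0.1.$$
The first inequality in (6) now gives $B=\Omega(N/\beta^2)=\Omega(kq^d/\lambda)$. Since $B=O(\lambda(W+k))$ and $q\ge\lambda^8$, the claim follows. ∎

## Appendix B. Omitted proofs

### Proof of Lemma 3

We use the chaining decomposition familiar from discrepancy theory (Matoušek, 1995), and repeat it on the points where it is too dense. Put
$$J=\lceil\log_2(1/\mu)\rceil,\qquad\rho^2=4\sum_{j=0}^J2^{-j}(A2^jL)^d=\widetilde O(\mu^{1-d}).$$
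Starting with $X_0=\mathcal X$, run phases $i=0,\dots,J$. Stop early if $P(X_i)=0$.

In phase $i$, the parties report how many of their examples lie in $X_i$. The coordinator draws $2^JL$ points from $P(\cdot\mid X_i)$ and sends them to everyone.

For $0\le j\le J$, partition $\mathcal H$ into *level-$j$ cells* according to the labels of the first $2^jL$ points. Choose a representative $h_C$ of each cell $C$ by a fixed rule. Define $\ell_C=h_C$ at level $0$. At higher levels, define $\ell_C=h_C-h_{C'}$, where $C'\supseteq C$ is the cell one level earlier. Set
$$X_{i+1}=\Big\{x\in X_i:\sum_C\ell_C(x)^2>\rho^2\Big\},$$
where the sum runs over the cells of phase $i$.

The map $\varphi$ has one coordinate $\ell_C\mathbb 1_{X_i\setminus X_{i+1}}$ for each phase $i$ and each of its cells $C$. The corresponding coordinate of $\alpha_h$ is $\mathbb 1\{h\in C\}$. Then $\|\varphi(x)\|\le\rho$ and $\|\alpha_h\|\le J+1\le L$. By telescoping, $\tilde h$ equals the representative of the level-$J$ cell of $h$ on $X_i\setminus X_{i+1}$. It is zero on the points left after the last phase.

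We have $D\le(J+1)^2(2AL/\mu)^d$. The vector $\varphi(x)$ is determined by the values of at most $D$ representatives at $x$. The VC dimension of $\mathcal H$ is bounded in terms of $A$ and $d$, and hence so is its dual VC dimension $d^*$ (Assouad, 1983). Sauer's lemma gives $|\varphi(\mathcal X)|\le(D+1)^{d^*}$.

By the net theorem and a union bound, with high probability every level-$j$ cell of every phase $i$ has diameter at most $2^{-j}$ under $P(\cdot\mid X_i)$. Then $\sum_C\ell_C^2$ has conditional mean at most $\rho^2/2$, so $P(X_{i+1})\le P(X_i)/2$. Therefore
$$P(\tilde h\ne h)\le2^{-J}\sum_{i\ge0}2^{-i}+2^{-J-1}\le3\mu.\qquad∎$$

### Proof of Lemma 4

The construction resembles the exploration distributions used in contextual bandits (Agarwal et al., 2014). Fix $h_0\in V$, and give every $h\in V$ weight $1$. In round $i\in[T]$, let $\pi_i$ be the normalized weights, and define
$$w_i(x)=\pi_i\{h:h(x)\ne h_0(x)\},\qquad E_i(h)=\{x:h(x)\ne h_0(x),\ w_i(x)<\mu\}.$$
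Draw $h_i\sim\pi_i$ and an independent point $x_i\sim P$. Double the weight of every $h$ with $x_i\in E_i(h)$.

The total weight grows by a factor of at most $1+\mu$ per round. If the weight of $h$ is doubled $n_h$ times, then $n_h\log2\le\log|V|+\mu T$.

Conditionally on the past, $2^{-\mathbb 1\{x_i\in E_i(h)\}}$ has mean at most $e^{-P(E_i(h))/2}$. Hence $2^{-n_h}\exp\big(\frac12\sum_iP(E_i(h))\big)$ has mean at most one. Except with probability $|V|e^{-L}$, every $h\in V$ therefore satisfies
$$\sum_iP(E_i(h))\le2(\log|V|+\mu T+L)\le6\mu T.$$

Let $U$ be the set of points with $w_i(x)<\mu$ in more than $T/2$ rounds. The last display gives $P(\{h\ne h_0\}\cap U)\le12\mu$.

Given $x_1,\dots,x_T$, the $h_i$ are independent. A point outside $U$ thus lies outside $R$ with probability at most $(1-\mu)^{T/2}\le e^{-L/2}$. By Markov's inequality, $P(R^c\setminus U)\le\mu$ except with probability $e^{-L/2}/\mu$. Adding the two bounds proves the lemma. ∎

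### Proof of Lemma 7

Polynomials in $d$ variables whose degrees sum to $M$ have at most $\binom{M+d}d\le(M+1)^d$ zero-patterns (Rónyai et al., 2001). Apply this to the polynomials $x(\omega)-\zeta$ in the variables $(\omega,\zeta)$. On $n$ points, of which $n_q$ lie in $\mathcal X_q$, there are at most $1+\sum_q(rn_q)^d\le(2rn)^d$ labellings.

For $r=2$, a shattered set lies in a single $\mathcal X_q\cong\mathbb F_q^d$, where the nonzero hypotheses are affine hyperplanes. If $d+1$ points lie on a common hyperplane, one is in the affine span of the others. They therefore cannot be shattered.

For each $\omega$, exactly one $\chi_{(\omega,\zeta)}$ is nonzero at $x$, which gives the count $q^{d-1}$.

Given $r$ distinct points of $\mathbb F_q^{d-1}$, a product of $r-1$ affine forms can be made nonzero at any chosen one and zero at the others. So the values $x(\omega)$ of a uniform $x$ are uniform and $r$-wise independent. The two expectation formulas follow.

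Finally, $Y_\omega=\sum_\zeta z_{(\omega,\zeta)}\chi_{(\omega,\zeta)}$ is a centred function of $x(\omega)$, with
$$\mathbb E_x|Y_\omega|^l=\frac2q\sum_\zeta|z_{(\omega,\zeta)}|^l\qquad\text{for }l\ge1.$$
Since $r$ is even, the $r$-th moment of $\sum_\omega Y_\omega$ is the same as for independent summands. Rosenthal's (1970) inequality bounds it by a constant depending on $r$ times $(\sum_\omega\mathbb EY_\omega^2)^{r/2}+\sum_\omega\mathbb E|Y_\omega|^r$. ∎

### Proof of Lemma 8

Put $\hat\sigma_{j,i}=\mathbb E_0[\sigma_{j,i}\mid\tau]$. The signs are independent, and $\tau$ has entropy at most $B$. Pinsker's inequality gives
$$\sum_{j,i}\mathbb E_0\hat\sigma_{j,i}^2\le2\sum_{j,i}I(\sigma_{j,i};\tau)\le2B.$$

The inputs producing a given transcript form a product set. The parties' inputs therefore remain independent given $\tau$, and
$$\frac{\mathbb P_i(\tau)}{\mathbb P_0(\tau)}=\mathbb E_0\Big[\prod_j(1+\beta\sigma_{j,i})\,\Big|\,\tau\Big]=\prod_j(1+\beta\hat\sigma_{j,i}).$$
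We have $\mathbb E_0\hat\sigma_{j,i}=0$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. Thus $\mathrm{KL}(\mathbb P_0^\tau\|\mathbb P_i^\tau)\le\beta^2\sum_j\mathbb E_0\hat\sigma_{j,i}^2$, which proves the first inequality.

For $j\ne j'$, conditional independence gives $\mathbb E_0[\hat\sigma_{j,i}\hat\sigma_{j',i}]=\mathbb E_0[\sigma_{j,i}\sigma_{j',i}]=0$. Hence $\mathbb E_0\|z\|^2=k^{-2}\sum_{j,i}\mathbb E_0\hat\sigma_{j,i}^2\le2B/k^2$. ∎

### Proof of Theorem 6

*Parameters.* Let $\lambda=\lceil C\log(1/\varepsilon)\rceil$ for a large $C=C(d,r)$, and put $\kappa=\frac{d-1}2+\frac1r$. By giving some parties empty samples, we may assume $k\varepsilon^2\le\lambda^{-C'}$ for any fixed $C'$. This preserves the lower restriction on $k$ and changes the claimed bound by logarithmic factors.

Let $q$ be the largest power of two with
$$q^{d+1-\kappa}\le\frac1{1024\,k\varepsilon^2\lambda}.$$
For large $C'$, we have $\lambda^8\le q\le\varepsilon^{-2}$. Choose integer powers of two $a$ and $\beta$, and define $b$, by
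$$\tfrac14<a^2q^{d-1}\lambda\le1,\qquad\tfrac1{16}q^\kappa<k\beta^2\le\tfrac14q^\kappa,\qquad b=\frac{a\beta}4.\tag{7}$$
The assumption $k\ge\varepsilon^{-2\kappa/(d+1)}$ gives $q^{d+1-\kappa}\le k^{(d+1-\kappa)/\kappa}$. Hence $q^\kappa\le k$ and $\beta\le1/2$. Also,
$$(b/q)^2\ge\frac{q^{\kappa-d-1}}{1024\,k\lambda}\ge\varepsilon^2.$$

*Samples.* Put $\eta_j=a\sum_i\sigma_{j,i}\chi_i-b$. Party $j$ holds $2/b$ copies of every $x\in\mathcal X_q$. Of these, $(1+\eta_j(x))/b$ are labelled $1$, after clipping $\eta_j(x)$ to $[-1,1]$. These counts are integers, and the sample size is polynomial in $1/\varepsilon$.

By Lemma 7 and Hoeffding's inequality, clipping occurs under $\mathbb P_i$ with probability at most $2k|\mathcal X_q|e^{-\lambda/8}\le0.01$. When it does not occur, the gain equals
$$G^\circ(f)=\mathbb E_x\Big[f\cdot\Big(a\sum_i\bar\sigma_i\chi_i-b\Big)\Big].$$

Take a learning protocol of cost $W$. Fix its coins so that it succeeds with probability at least $2/3$ under $\frac1N\sum_{i=1}^N\mathbb P_i$. After it outputs $f$, let each party also send $\mathbb E_x[f\eta_j]$. Each such number, and each example, takes $O(\lambda)$ bits. The parties thus send $B=O(\lambda(W+k))$ bits, and the extended transcript $\tau$ determines the event
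$$\mathcal E=\{G^\circ(f)\ge b/q\}.$$

*The event is likely under the alternatives.* By Chebyshev's inequality, $\bar\sigma_i\ge3\beta/4$ with $\mathbb P_i$-probability at least $0.99$. In that case, $G^\circ(h_i)=(a\bar\sigma_i-b)/q\ge2b/q$. As $\varepsilon\le b/q$, correctness gives
$$\frac1N\sum_{i=1}^N\mathbb P_i(\mathcal E)\ge0.64.\tag{8}$$

*The event is unlikely under the null.* Suppose that $B\le c_0N/\beta^2$ for a small $c_0=c_0(r)$. On $\mathcal E$, take conditional expectations given $\tau$ and use $(y-b)_+\le b|y/b|^r$. This yields
$$\frac bq\le\mathbb E_x\Big(a\sum_iz_i\chi_i-b\Big)_+\le b\,\mathbb E_x\Big|\frac4\beta\sum_iz_i\chi_i\Big|^r.$$
Define
$$Y=\frac{\|z\|^2}{\beta^2q^{1-2/r}},\qquad Y'=\frac{q^{1/r}\|z\|_\infty}\beta.$$
By Lemma 7 and $\|z\|_r^r\le\|z\|^2\|z\|_\infty^{r-2}$, the event $\mathcal E$ implies
$$1\le4^rC_r\big(Y^{r/2}+Y\,(Y')^{r-2}\big).\tag{9}$$

From (6), (7) and $d-2\kappa=1-2/r$, we get $\mathbb E_0Y\le256c_0$. If $r=2$, the factor $(Y')^{r-2}$ equals one. If $r\ge4$, then $\kappa/2-1/r\ge1/8$, and Jensen's inequality gives
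$$\mathbb E_0Y'\le\frac{q^{1/r}}\beta\,\mathbb E_0\|\bar\sigma\|_\infty\le\frac{q^{1/r}}\beta\sqrt{\frac{2\log(2N)}k}\le4q^{-1/8}\sqrt{2\lambda}\le\frac1{20}$$
for small $\varepsilon$. With probability at least $0.9$, we therefore have $Y\le5120c_0$ and $(Y')^{r-2}\le1$. For small $c_0$, this contradicts (9). Thus $\mathbb P_0(\mathcal E)\le0.1$.

*Conclusion.* By (6) and Pinsker's inequality, $\frac1N\sum_i\mathbb P_i(\mathcal E)\le0.1+\sqrt{c_0}$, contradicting (8). Hence $B>c_0N/\beta^2\ge2c_0kq^{d-\kappa}$. Since $q^{d-\kappa}\ge\lambda^8$, we obtain $W=\Omega(kq^{d-\kappa}/\lambda)$. The theorem follows from the choice of $q$ and
$$\frac{d-\kappa}{d+1-\kappa}=\frac{d+1-2/r}{d+3-2/r}.\qquad∎$$

### Proof of Theorem 10

We use a Gaussian version of the construction, as in lower bounds for adaptive sensing (Arias-Castro et al., 2013). Decreasing $k$ only makes sums cheaper, so we may choose $q,a,\beta,b$ as above. We no longer require $\beta\le1/2$.

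Let $\bar\sigma\sim\mathcal N(0,I/k)$ under $\mathbb P_0$. Under $\mathbb P_i$, add $\beta$ to its $i$-th coordinate. Let $P$ have the uniform marginal on $\mathcal X_q$ and label bias $\eta=a\sum_i\bar\sigma_i\chi_i-b$, clipped to $[-1,1]$.

Each $\eta(x)$ is Gaussian, with variance at most $1/\lambda$ and mean at most $5b$ in absolute value. Since $\kappa\le d-1$, (7) gives $b^2\le1/(64\lambda)$. So $\max_x|\eta(x)|\le1/2$ with probability at least $0.99$.

Simulate the protocol as follows, stopping it if it exceeds its budget $W$.

- Answer sums using the unclipped $\eta$. Each answer is an exact affine measurement of $\bar\sigma$.
- To produce an example, draw a uniform $x$ and observe $o=\eta(x)+\mathcal N(0,1/\lambda)$. Return a label whose bias is $o$ clipped to $[-1,1]$.

When $|\eta|\le1/2$, each simulated label is within $2e^{-\lambda/8}$ of the correct one in total variation. We may assume $W\le\varepsilon^{-2}$, so the total discrepancy is at most $0.005$. Append one sum to compute $G^\circ(f)$, and put $B=W+k$. Then (8) holds for the simulation.

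It remains to establish (6), with $\tau$ containing all coins and measurements. Under $\mathbb P_0$, the posterior is Gaussian, with mean $z$ and covariance $\Sigma\preceq I/k$. A measurement along $g$ with noise variance $\nu$ reduces $\operatorname{tr}\Sigma$ by $\|\Sigma g\|^2/(g^\top\Sigma g+\nu)$, interpreted as zero if the denominator vanishes.

For a sum, this reduction is at most $1/k$. For an example, $\|g\|^2=a^2q^{d-1}\le1/\lambda=\nu$, so it is at most $1/k^2$. By the law of total variance, $\mathbb E_0\|z\|^2\le B/k^2$.

The likelihood ratio of the transcript is
$$\mathbb E_0\big[e^{k\beta\bar\sigma_i-k\beta^2/2}\mid\tau\big]=\exp\Big(k\beta z_i-\frac{k^2\beta^2}2\Big(\frac1k-\Sigma_{ii}\Big)\Big).$$
Hence $\mathrm{KL}(\mathbb P_0^\tau\|\mathbb P_i^\tau)=\frac12k^2\beta^2\,\mathbb E_0z_i^2$, and both inequalities in (6) follow. The last two parts of the proof of Theorem 6 now apply unchanged. ∎
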